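\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\title{On the Stable Recovery of Random Low-Rank Matrices\\ from the Magnitudes of Their Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
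We study low-rank phase retrieval when each measurement is the magnitude of a single entry. Let $X_0=UV^\top$ be a real or complex $n\times m$ matrix whose factors are independent standard Gaussian matrices with $r$ columns, and let $\min\{n,m\}\ge Cr$. We prove that, with high probability, every matrix $Y$ of rank at most $r$ satisfies
\[
\dist(Y,X_0)\le C\,\big\||Y|-|X_0|\big\|_F,
\]
where $\dist$ is the Frobenius distance up to row phases, column phases and conjugation. The constant is absolute, and the range of $r$ is optimal up to a constant factor. In other words, Gaussian phase retrieval remains stable when the measurement vectors are unknown, provided that $Cr$ Gaussian signals are observed. We deduce a tight error bound for the rank-constrained least squares model. We also show that the magnitudes in $O(r)$ rows and columns determine $X_0$ up to the same ambiguities, and we bound the reconstruction error from randomly sampled magnitudes. The guarantees concern global minimizers with known rank. No efficient algorithm is claimed.
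\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Low-rank phase retrieval}
Let $\F\in\{\R,\CC\}$. Low-rank phase retrieval asks for a matrix $X_0\in\F^{n\times m}$ of rank at most $r$, given
\[
y=|\mathcal A(X_0)|+\eta\in\R^p,
\]
where $\mathcal A$ is linear and $\eta$ is noise. Ge and Xu \cite{GX} treated the real case in which the measurements are inner products with independent Gaussian matrices. For $p\gtrsim(n+m)r$, they showed that rank-constrained least squares recovers $\pm X_0$ with error $O(\|\eta\|_2/\sqrt p)$. This is the phaseless counterpart of Gaussian matrix sensing. We treat the counterpart of matrix completion, in which $\mathcal A$ reads entries.

\subsubsection{Magnitudes of entries}
Write $|X|$ for the matrix of magnitudes of the entries of $X$. A \emph{phase matrix} is a diagonal matrix over $\F$ whose diagonal entries have modulus one. Multiplication by phase matrices and conjugation preserve both the rank and the magnitudes, so we measure errors by
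\[
\dist(Y,X):=\min_{D_1,D_2\text{ phase matrices}}\ \min\big\{\|D_1YD_2-X\|_F,\ \|D_1\overline YD_2-X\|_F\big\}.
\]
Recovery is a nontrivial problem even when all of $|X_0|$ is observed. If $X_0=UV^\top$ and $u_i,v_j\in\F^r$ are the rows of the factors, it has three readings.
\begin{enumerate}[label=(\roman*)]
\item It asks whether $|X_0|$ has essentially one assignment of signs or phases of rank $r$.
\item The columns $|Uv_j|$ are phaseless measurements of the signals $v_j$. This is \emph{blind} phase retrieval, since the measurement matrix $U$ is also unknown.
\item It asks whether the numbers $|u_i^\top v_j|$ determine two finite families of rays, up to a linear or antilinear change of coordinates. This is a finite, bipartite form of Wigner's symmetry theorem.
\end{enumerate}
The usual tools do not settle the problem. The entrywise map has no strong restricted isometry property in the sense of \cite{GX,VX}, because a rank-one matrix can be supported on one entry. Squaring the magnitudes gives a matrix of rank at most $r^2$, but this rank bound is vacuous once $r^2\ge\min\{n,m\}$.

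\subsection{Our Contributions}

A random vector or matrix is \emph{standard Gaussian} if its entries are independent with law $\mathcal N(0,1)$ for $\F=\R$, or $\mathcal N(0,\frac12)+\mathrm i\,\mathcal N(0,\frac12)$ for $\F=\CC$.

\begin{definition}
A Gaussian rank-$r$ matrix is a product $X_0=UV^\top$, where $U\in\F^{n\times r}$ and $V\in\F^{m\times r}$ are independent and standard Gaussian.
\end{definition}

The letters $C,c$ denote positive absolute constants, which may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest magnitude of an entry.

\subsubsection{Rank-constrained Least Squares Model}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $X_0\in\F^{n\times m}$ be a Gaussian rank-$r$ matrix with $\min\{n,m\}\ge Cr$. With probability at least $1-e^{-c\min\{n,m\}}$, every $Y\in\F^{n\times m}$ of rank at most $r$ satisfies
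\begin{equation}\label{eq:main}
\big\||Y|-|X_0|\big\|_F\ \le\ \dist(Y,X_0)\ \le\ C\,\big\||Y|-|X_0|\big\|_F .
\end{equation}
On the same event, for every $\eta\in\R^{n\times m}$ and $y=|X_0|+\eta$, every
\[
\hat X\in\argmin_{\rank X\le r}\big\||X|-y\big\|_F
\]
satisfies $\dist(\hat X,X_0)\lesssim\|\eta\|_F$.
\end{thm}

With $p=nm$, the root mean square error per entry is $O(\|\eta\|_F/\sqrt p)$. The noise is arbitrary and may depend on $X_0$.

\begin{remark}\rm
The theorem is sharp in several respects.
\begin{enumerate}[label=(\roman*)]
\item If $\eta=t|X_0|$ with $t>0$, then $\|\hat X\|_F=(1+t)\|X_0\|_F$, so the error is at least $\|\eta\|_F$.
\item Competitors of rank $r+1$ cannot be allowed, since one may change the sign of a single entry. For the same reason, \eqref{eq:main} fails when $r=\min\{n,m\}\ge2$.
\item Randomness cannot be replaced by incoherence and good conditioning. The Kronecker product of an $r\times r$ Hadamard matrix and an all-ones matrix has both properties, yet it has the magnitudes of a rank-one matrix.
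\end{enumerate}
\end{remark}

\subsubsection{Models with Missing Entries}
Far fewer than $nm$ magnitudes suffice. We first observe only $b$ rows and $b$ columns. Put $\Omega_1=[b]\times[m]$, $\Omega_2=[n]\times[b]$, $\Omega_3=[b]\times[b]$, and
\[
\|Z\|_\times^2:=\sum_{k=1}^3\frac1{\#\Omega_k}\sum_{(i,j)\in\Omega_k}|Z_{ij}|^2 .
\]

\begin{thm}\label{thm:cross}
Let $X_0$ be a Gaussian rank-$r$ matrix and let $Cr\le b\le\min\{n,m\}$. With probability at least $1-e^{-cb}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\rank Y\le r$ and $|Y|=|X_0|$ on $\Omega_1\cup\Omega_2$, then $\dist(Y,X_0)=0$.
\item Let $y=|X_0|+\eta$ on $\Omega_1\cup\Omega_2$, with $\eta$ arbitrary. If $\hat X$ minimizes $\||X|-y\|_\times$ subject to $\rank X\le r$ and $\|X\|\le2\sqrt{nm}$, then $\dist(\hat X,X_0)/\sqrt{nm}\lesssim\|\eta\|_\times$.
\end{enumerate}
\end{thm}

For $b=\lceil Cr\rceil$ this uses $O((n+m)r)$ magnitudes, which is the order of the number of degrees of freedom. We next sample at random.

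\begin{thm}\label{thm:random}
Let $X_0$ be a Gaussian rank-$r$ matrix with $\min\{n,m\}\ge Cr$, and let $\mu\ge\|X_0\|_\infty$. Let $\mathcal A$ read $p$ entries chosen independently and uniformly, independently of $(X_0,\mu)$. With probability at least $1-2e^{-c\min\{n,m\}}$, the following holds for every $\eta\in\R^p$. If $y=|\mathcal A(X_0)|+\eta$, and $\hat X$ minimizes $\||\mathcal A(X)|-y\|$ subject to $\rank X\le r$ and $\|X\|_\infty\le\mu$, then
\[
\frac{\dist(\hat X,X_0)}{\sqrt{nm}}\ \lesssim\ \frac{\|\eta\|}{\sqrt p}+\mu\sqrt{\frac{(n+m)r\log(nmp)}{p}} .
\]
\end{thm}

The entries of $X_0$ have size about $\sqrt r$, and $\mu=C\sqrt r\log(nm)$ is admissible with high probability. The last term is then small relative to the signal once $p\gg(n+m)r\log^3(nm)$. It remains when $\eta=0$, so Theorem \ref{thm:random} does not assert exact recovery.

\subsection{Related Work}

\subsubsection{Phase Retrieval}
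The least squares error for vector phase retrieval was bounded by Huang and Xu \cite{HX}, using the strong restricted isometry property of Voroninski and Xu \cite{VX}. Xia, Xu and Xu \cite{XXX} determined the limiting stability constant of a known Gaussian measurement matrix, and we use their result. The low-rank models in \cite{GX,LBER,VNE} also assume known random measurements. Gupta, Gribonval, Daudet and Dokmani\'c \cite{GGDD} recover phases behind an unknown optical Gaussian operator with the help of reference inputs. Theorem \ref{thm:main} uses no reference inputs.

\subsubsection{Matrix Completion and Phaseless Rank}
Matrix completion with known signs is well understood; see \cite{CR}. Reconstruction from a few rows and columns goes back to skeleton approximation \cite{GTZ}. The least rank compatible with given magnitudes is the signless or phaseless rank, studied by Goucha and Gouveia \cite{GG}. Gillis, Saha, Sicilia and Vandaele \cite{GSSV} study the computational complexity of low-rank signing and entrywise power factorization. Our question is different: whether every approximate solution is close to the true matrix. We know of no earlier bound of this kind with a dimension-free constant and rank proportional to the size of the matrix.

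\subsubsection{Robust Versions of Wigner's Theorem}
Navascu\'es, P\'al, V\'ertesi and Ara\'ujo \cite{NPVA} proved a robust Wigner theorem for finite sets of states in $\CC^r$, after adjoining $5r-6$ designed states. An error $\delta$ in the overlaps gives an error of order $r^{7/4}\delta^{1/8}$ in the states. Cuesta and Wolf \cite{CW} showed that almost-symmetries have no dimension-free linear approximation in norm. These results measure worst-case errors, whereas \eqref{eq:main} measures mean-square errors for two random families, so the statements are not directly comparable. Stark \cite{St} studies exact identifiability of unknown states and measurements through factorizations in the space of Hermitian matrices. We use such a lifting only for bounded $r$.

\section{Preliminaries}

\subsection{Notation and Standard Tools}
Constants carrying a prime or a subscript may depend on the parameters of the statement in which they occur, but never on $n,m,r$. Let $\ph z=z/|z|$, with $\ph0=1$. Functions and products of vectors are taken entrywise. A vector multiplies a matrix or a subspace as the corresponding diagonal matrix. For vectors, put
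\[
d(y,x)=\min_{\omega\in\F,\,|\omega|=1}\|\omega y-x\|,\qquad d_*(y,x)=\min\{d(y,x),d(\bar y,x)\}.
\]
Submatrices are written $Z_{I:}$, $Z_{:J}$ and $Z_{IJ}$. The column space of $Z$ is $\col Z$, and $P_W$ is the orthogonal projection onto $W$. For $r$-dimensional subspaces, put
\[
\theta(L,L')=\|(I-P_L)P_{L'}\|_F=\frac{\|P_L-P_{L'}\|_F}{\sqrt2},\qquad
\Theta(L,L')=\min_D\min\{\theta(L,DL'),\theta(L,D\overline{L'})\},
\]
where $D$ ranges over phase matrices. Both quantities are at most $\sqrt r$. If $\rank X=r$ and $\col Y\subset L'$, then applying $I-P_{L'}$ to $Y-X$ gives
\begin{equation}\label{eq:sub}
\sigma_r(X)\,\theta(\col X,L')\le\|Y-X\|_F .
\end{equation}

Let $\gamma$ be the standard Gaussian measure. We use the following facts \cite{Le,Ve}.
\begin{itemize}
\item A $1$-Lipschitz function has variance at most $1$. It deviates from its mean, or its median, by more than $t$ with probability at most $2e^{-t^2/2}$. Two sets at distance $t$ satisfy $\gamma(B)\gamma(B')\le e^{-t^2/4}$.
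\item If $m\ge Cr$, the singular values of a standard Gaussian $m\times r$ matrix lie in $[0.9\sqrt m,1.1\sqrt m]$ with probability at least $1-e^{-cm}$.
\item The $k$-dimensional subspaces of $\F^n$ have an $\epsilon$-net of size $(C/\epsilon)^{2nk}$ for the metric $\|P_W-P_{W'}\|$. Any set of $n\times m$ matrices of rank at most $k$ in the Frobenius unit ball contains an $\epsilon$-net of size $(C/\epsilon)^{Ck(n+m)}$; compare \cite[Lemma 3.1]{CP}.
\end{itemize}

\subsection{Regular Matrices}
For $A\in\F^{n\times r}$ with rows $a_i^\top$, we always write
\[
L=\col A,\qquad M=L+\overline L,\qquad P=P_L,\qquad Q=I-P .
\]
The next definition plays the role of the strong restricted isometry property. Here $W_2$ is the quadratic Wasserstein distance.

\begin{definition}
Let $q\in\mathbb N$. The matrix $A$ is $q$-regular if $n\ge qr$ and the following hold.
\begin{enumerate}[label=(\roman*)]
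\item For every real-linear $\Pi:\F^r\to\R^q$ with $\|\Pi\|\le1$, the empirical law of the points $\Pi(\sqrt n\,a_i)$ is within $W_2$-distance $1/q$ of the image of $\gamma$ under $\Pi$.
\item For all $x,y\in L$,
\begin{equation}\label{eq:pr}
d(y,x)\le3\,\big\||y|-|x|\big\| .
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reg}
If $U\in\F^{n\times r}$ is standard Gaussian and $n\ge C_qr$, then $U/\sqrt n$ is $q$-regular with probability at least $1-e^{-c_qn}$.
\end{lemma}
\begin{proof}
By \cite[Section 4]{XXX}, for $n\ge Cr$ we have $\||Uv|-|Uw|\|\ge\frac13\|U\|\,d(v,w)$ for all $v,w$, outside an event of probability $Ce^{-cn}$. This gives (ii).

Part (i) is a standard fact about projections of Gaussian samples (compare \cite{BKN}). For fixed $\Pi$, the distance in (i) is an $n^{-1/2}$-Lipschitz function of $U$. Its mean tends to $0$ as $n\to\infty$, uniformly in $r$ and $\Pi$, because the target law is the image of the standard Gaussian law on $\R^q$ under a contraction. On the event $\|U\|\le2\sqrt n$, the distance is $C\sqrt q$-Lipschitz in $\Pi$. Concentration and a union bound over a net of $e^{C'r}$ maps finish the proof.
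\end{proof}

\begin{lemma}\label{lem:props}
For every $\kappa\in(0,\frac1{10})$ there are $\epsilon>0$ and $q$ such that every $q$-regular $A$ has the following properties. Here $x\in L\setminus\{0\}$ and $\phi=\ph x$.
\begin{enumerate}[label=\rm(R\arabic*)]
\item The singular values of $A$, and of $[A,\overline A]$ if $\F=\CC$, lie in $[0.9,1.1]$.
\item If $y\in\F^n$ and $\|y-x\|\le\epsilon\|x\|$, then $\|P\diag(\ph y-\phi)\|\le\kappa$.
\item If $\F=\CC$, $z\in L$ and $z\perp x$, then $\|P(\phi^2\bar z)\|\le\|z\|/2$.
\item If $\F=\CC$ and $r\ge3/\kappa^2$, then $\E_{v\sim\gamma}\|P(\ph(Av)^2\bar w)\|\le\kappa\|w\|$ for every $w\in\CC^n$.
\item Let $v_1,v_2,v_3\in\F^r$ be orthonormal, and let $y_1,y_2,y_3$ lie in one translate of $M$. If $\||y_k|-|Av_k|\|\le\epsilon$ for $k=1,2,3$, then $d_*(y_1,Av_1)\le\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a sequence of $q$-regular matrices with $q\to\infty$, and a fixed number of real-linear forms of bounded norm in the rows $\sqrt n\,a_i$. Along a subsequence, their joint empirical law converges in $W_2$ to a Gaussian law. Hence row averages converge for every function of at most quadratic growth that is continuous almost everywhere for the limit law. The row averages below therefore differ from their Gaussian expectations by $o(1)$ as $q\to\infty$, uniformly in $n$, $r$ and the unit vectors involved. This proves (R1).

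(R2) By the same convergence, there are $\beta,t>0$, depending only on $\kappa$, with two properties for large $q$. First, $\|z_S\|\le\kappa\|z\|/4$ for all $z\in L$ and $\#S\le2\beta n$. Second, at most $\beta n$ entries of $x$ are smaller than $t\|x\|/\sqrt n$ in modulus. Also, at most $\beta n$ entries of $y-x$ exceed $\epsilon\|x\|/\sqrt{\beta n}$. Outside these two sets of indices,
\[
|\ph y_i-\phi_i|\le2|y_i-x_i|/|x_i|\le2\epsilon/(t\sqrt\beta)\le\kappa/2
\]
for small $\epsilon$. The exceptional indices contribute at most $2\cdot\kappa/4$ to the norm.

(R3) For unit vectors $v,b,b'$ and $g\sim\gamma$,
\[
\big|\E\big[\ph(g^\top v)^2\,\overline{g^\top b}\;\overline{g^\top b'}\big]\big|=|\langle b,v\rangle|\,|\langle b',v\rangle| .
\]
If $Ab\perp Av$, then $\langle b,v\rangle=o(1)$. So $\|A^*(\ph(Av)^2\overline{Ab})\|=o(1)$.

(R4) Let $l=\lceil2/\kappa^2\rceil$, let $v_1,\dots,v_l$ be orthonormal, and put $\phi_k=\ph(Av_k)$. For $k\ne k'$ we have $\|A^*\phi_k^2\bar\phi_{k'}^2A\|=o(1)$. Indeed, the corresponding Gaussian expectation vanishes, as one sees by rotating the coordinate $g^\top v_k$. Thus $\|[\bar\phi_1^2A,\dots,\bar\phi_l^2A]\|\le1.2$, and $\sum_k\|P(\phi_k^2\bar w)\|^2\le2\|w\|^2$. Now average over all orthonormal $l$-tuples.

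(R5) Suppose there are counterexamples with $q\to\infty$ and $\epsilon\to0$. The vectors $y_k-y_1\in M$ are bounded. By (R1), their entries are real-linear functions, of bounded norm, of the rows of $A$. Consider the empirical law of the rows of
\[
\sqrt n\,(Av_1,\ Av_2,\ Av_3,\ y_2-y_1,\ y_3-y_1,\ y_1).
\]
Its squared coordinates are uniformly integrable, since $\||y_1|-|Av_1|\|\to0$. Along a subsequence it converges in $W_2$ to the law of some $(z_1,z_2,z_3,t_2,t_3,\xi)$. The first five coordinates are jointly real Gaussian and centered, and the $z_k$ are independent and standard. With $t_1=0$, we have $|\xi+t_k|=|z_k|$ almost surely for $k=1,2,3$. Hence
\[
\big||z_k|-|z_{k'}|\big|\le|t_k-t_{k'}|\le|z_k|+|z_{k'}|
\]
on the support of $(z,t)$, which is a real subspace.

The upper bound with $k'=1$ shows that $t_k=O_kz_k-O_k'z_1$ for $k=2,3$, with real-linear maps $O_k,O_k'$ of $\F$. Setting $z_1=0$ or $z_k=0$ shows that these maps are isometries. Setting $z_2=z_3=0$ gives $O_2'=O_3'=:O_1$. For $u=\xi-O_1z_1$ we obtain $|u+O_kz_k|=|z_k|$, that is,
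\[
2\re(\bar u\,O_kz_k)=-|u|^2,\qquad k=1,2,3 .
\]
If $u\ne0$, the three points $O_kz_k$ are collinear ($\F=\CC$) or equal ($\F=\R$). This has probability zero. Thus $u=0$ almost surely, and $\|y_1-O_1(Av_1)\|\to0$. Since $O_1z$ is $\omega z$ or $\omega\bar z$ with $|\omega|=1$, this is a contradiction.
\end{proof}

\subsection{Low-dimensional Perturbations}
A subspace at distance $o(\sqrt r)$ from $L$ may still contain directions orthogonal to $L$. The next two lemmas control such directions.

\begin{lemma}\label{lem:extra}
For every $\kappa\in(0,\frac1{10})$ there are $\epsilon,c'>0$ and $q,r_0$ with the following property. Let $A$ be $q$-regular with $r\ge r_0$, and let $W\subset\F^n$ be a subspace with $\dim W\le c'r$. There is a set $\mathcal B_W\subset\F^r$ with $\gamma(\mathcal B_W)\le e^{-c'r}$ such that, for $v\notin\mathcal B_W$, $x=Av$ and $\phi=\ph x$:
\begin{enumerate}[label=(\alph*)]
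\item $\sqrt r/2\le\|x\|\le2\sqrt r$;
\item if $y\in M+W$ and $\||y|-|x|\|\le\epsilon\|x\|$, then $d_*(y,x)\le\kappa\|x\|$, and if also $y\in L+W$, then $d(y,x)\le\kappa\|x\|$;
\item if $\F=\CC$, then $\|P(\phi^2\bar w)\|\le\kappa\|w\|$ for all $w\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (R1) and concentration. For (b), take $\epsilon'$ from (R5) with $\kappa/8$ in place of $\kappa$, and put $\epsilon=\min\{\epsilon',\kappa\}/100$. For $w\in\F^n$, let $B(w)$ be the set of $v$ for which some $y\in M+w$ satisfies
\[
\big\||y|-|Av|\big\|\le3\epsilon\sqrt r,\qquad d_*(y,Av)\ge\kappa\sqrt r/4 .
\]
Suppose $\gamma(B(w))>10e^{-\epsilon^2r/4}$. Then the $\epsilon\sqrt r$-neighborhood of $B(w)$ has measure at least $0.9$. With probability tending to one as $r\to\infty$, three independent Gaussian vectors are within $\epsilon\sqrt r$ of an orthonormal triple scaled by $\sqrt r$. So there is an orthonormal triple with each $\sqrt r\,v_k$ within $2\epsilon\sqrt r$ of $B(w)$. Dividing the corresponding vectors $y$ by $\sqrt r$ contradicts (R5).

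Thus $\gamma(B(w))\le10e^{-\epsilon^2r/4}$. Exclude these sets for $w$ in an $\epsilon\sqrt r$-net of the ball of radius $3\sqrt r$ in $(I-P_M)W$. The net has at most $(9/\epsilon)^{2c'r}$ points, so for small $c'$ the excluded measure is exponentially small. Together with (a), this gives the first assertion of (b).

For the second assertion we may assume $\F=\CC$. By (R1), $\|P\bar x\|\le0.3\|x\|$. By concentration, $\|P_{QW}\bar x\|\le0.1\sqrt r$ outside an exponentially small set. Then $\bar x$ is at distance at least $\|x\|/2$ from $L+W$, which rules out the conjugate alternative.

For (c), fix a unit vector $w$. By (R4) and Markov's inequality, the $v$ satisfying (a) and $\|P(\phi^2\bar w)\|\le\kappa/4$ have measure at least $1/2$. By (R2), the bound $\kappa/2$ holds on a $c_\kappa\sqrt r$-neighborhood of this set. It therefore holds outside an exponentially small set. Take a union bound over a $\frac12$-net of the unit sphere of $W$, and decrease $c'$.
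\end{proof}

\begin{lemma}\label{lem:crude}
Let $\|A\|\le2$, let $V\in\F^{m\times r}$ be standard Gaussian, and put $X=AV^\top$. With probability at least $1-e^{-(n+m)}$, every $N\in\F^{n\times m}$ satisfies
\[
\|N\|_F\lesssim\big\||X+N|-|X|\big\|_F+\sqrt{(n+m)\rank N}.
\]
\end{lemma}
\begin{proof}
Put $f_N=\||X+N|-|X|\|_F$. The law of each $X_{ij}$ is invariant under phases. Hence $|X_{ij}+N_{ij}|-|X_{ij}|\ge|N_{ij}|/2$ with probability at least $1/3$, and $\E f_N^2\ge\|N\|_F^2/12$. Since $f_N\le\|N\|_F$, we get $\E f_N\ge\|N\|_F/12$. The function $f_N$ is $4$-Lipschitz in $V$, so $f_N\ge\|N\|_F/24$ with probability at least $1-2e^{-c\|N\|_F^2}$. It is also $1$-Lipschitz in $N$.

For $k\ge1$ and $t=2^lC\sqrt{k(n+m)}$ with $l\ge0$, take a $t/48$-net of the matrices of rank at most $k$ with $t\le\|N\|_F\le2t$. A union bound over all these nets proves the lemma.
\end{proof}

In the complex case we also need the following estimate. It is proved in Appendix \ref{app:twist}.

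\begin{lemma}\label{lem:twist}
Let $\F=\CC$ and $\kappa>0$. Let $\alpha\ge C_\kappa$ and $\beta\ge1$ be integers. Put $n=\alpha r$ and $m=\beta n$, with $r$ large in terms of $\kappa,\alpha,\beta$. Let $\sqrt n\,A$ and $v_1,\dots,v_m$ be independent and standard Gaussian, and put $\phi_j=\ph(Av_j)$. With probability at least $1-e^{-c'r}$,
\[
\Lambda:=\sup_{B\in\CC^{n\times r},\ \|B\|_F\le1}\Big(\frac1m\sum_{j=1}^m\big\|P(\phi_j^2\,\overline{QBv_j})\big\|^2\Big)^{1/2}\le\kappa .
\]
\end{lemma}

\section{Proofs of the Main Results}

The proof of Theorem \ref{thm:main} has three parts. Section \ref{sec:ext} shows that the magnitudes and an approximate column space determine the matrix. Section \ref{sec:glob} shows that the magnitudes determine the column space to within $\delta\sqrt r$. Section \ref{sec:loc} improves this to a Lipschitz bound by alternating between columns and rows.

In these three subsections $X=AV^\top$, where $V\in\F^{m\times r}$ is standard Gaussian with rows $v_j^\top$. The columns of $X$ are $x_j=Av_j$, and $\phi_j=\ph x_j$. The letter $L'$ denotes an $r$-dimensional subspace of $\F^n$. For $Y$ with columns $y_j\in L'$, put
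\[
H=Y-X,\qquad R=|Y|-|X|,\qquad K=QP_{L'},\qquad \theta=\theta(L,L')=\|K\|_F .
\]
The columns of $H$ and $R$ are $h_j$ and $\rho_j$. We call $Y$ \emph{aligned} if $\|h_j\|=d(y_j,x_j)$ for all $j$. This can always be arranged by column phases.

\subsection{Recovery from an Approximate Column Space}\label{sec:ext}

\begin{prop}\label{prop:col}
Let $\kappa\in(0,\frac1{10})$, let $A$ be a fixed $q_\kappa$-regular matrix, and let $t\ge n$. With probability at least $1-e^{-t}$, the following holds for every $L'$ with $\theta\le c_\kappa\sqrt r$ and every aligned $Y$ with columns in $L'$. There is a set $J\subset[m]$ such that
\begin{align}
\|H_{:J^c}\|_F&\le C_\kappa\big(\|R\|_F+\theta\sqrt{t+m/r}\big),\label{eq:bad}\\
\|Ph_j\|&\le4\|\rho_j\|+2\|P(\phi_j^2\,\overline{Kx_j})\|+4\kappa\|h_j\|\qquad(j\in J).\label{eq:good}
\end{align}
\end{prop}
\begin{proof}
Choose $\delta\le\kappa$ so that (R2) holds with $\delta$ in place of $\epsilon$. Apply Lemma \ref{lem:extra} with parameter $\delta/2$ to obtain $\epsilon\le\delta$, $c'$ and $r_0$. Put $\tau=\epsilon/100$. The matrix $K$ has $k\le\theta^2/\tau^2$ singular values above $\tau$. Choose $c_\kappa$ so small that $k\le c'r$, and that $k=0$ whenever $r<r_0$.

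If $k=0$, put $W=\{0\}$ and $\mathcal B_W=\{0\}$. Otherwise, let $W$ be the point of a fixed $\tau$-net of $k$-dimensional subspaces that is nearest to the span of the top $k$ left singular vectors of $K$. In both cases,
\begin{equation}\label{eq:KW}
\|(I-P_W)K\|\le2\tau .
\end{equation}
For a small constant $\lambda>0$, the Cauchy--Schwarz inequality gives
\[
\E\exp\big(\lambda\|v\|^2\mathbf 1_{\mathcal B_W}(v)\big)\le1+e^{-c'r/4}.
\]
Apply Markov's inequality and a union bound over $k\ge1$ and the nets. With probability at least $1-e^{-t}$, all net points satisfy
\[
\sum_{j:\,v_j\in\mathcal B_W}\|v_j\|^2\le C_\kappa\big(me^{-c'r/4}+kn+t\big)\le C'_\kappa\,k\,(t+m/r).
\]
For $k=0$ the sum is zero. Let
\[
J=\{j:\ v_j\notin\mathcal B_W,\ \|\rho_j\|\le\tau\|x_j\|\}.
\]
Since $\|h_j\|\le2\|x_j\|+\|\rho_j\|$, we obtain \eqref{eq:bad}.

Fix $j\in J$ and drop the index. By \eqref{eq:KW}, the vector $y=Py+Ky$ is within $4\tau\|x\|$ of some $y'\in L+W$. Thus $\||y'|-|x|\|\le5\tau\|x\|$. Lemma \ref{lem:extra}(b), or \eqref{eq:pr} if $k=0$, gives $d(y',x)\le\delta\|x\|/2$. Hence $\|h\|\le\delta\|x\|$.

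With $\phi'=\ph y$, we have the exact identity
\[
h+\phi\phi'\bar h=(\phi+\phi')\rho .
\]
By (R2), it follows that
\begin{equation}\label{eq:lin}
\|Ph+P(\phi^2\bar h)\|\le2\|\rho\|+\kappa\|h\| .
\end{equation}
Alignment gives $Ph=sx+z$ with $s\in\R$, $z\in L$ and $z\perp x$. Since $\phi^2\bar x=x$, property (R3) yields
\[
\|Ph+P(\phi^2\overline{Ph})\|\ge\|2sx+z\|-\|z\|/2\ge\|Ph\|/2 .
\]
Lemma \ref{lem:extra}(c) and \eqref{eq:KW} give $\|P(\phi^2\overline{Kh})\|\le\kappa\|h\|$. For $\F=\R$ both conclusions are immediate, because $\phi^2=1$ and $PK=0$. Substituting $h=Ph+Kx+Kh$ into the second term of \eqref{eq:lin} proves \eqref{eq:good}.
\end{proof}

Call a rank-$r$ matrix $X$ \emph{column-stable} if $\|X\|\le2\sigma_r(X)$ and, for every $L'$ and every $Y$ with columns in $L'$,
\begin{equation}\label{eq:cs}
\min_D\|YD-X\|_F\le C_0\big(\||Y|-|X|\|_F+\|X\|\,\theta(\col X,L')\big).
\end{equation}
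Here $C_0$ is the absolute constant produced by the next proof. The property is invariant under scaling.

\begin{prop}\label{prop:ext}
There is an absolute constant $q_0$ such that, if $A$ is a fixed $q_0$-regular matrix and $m\ge n$, then $X$ is column-stable with probability at least $1-Ce^{-cm}$.
\end{prop}
\begin{proof}
We may assume that the singular values of $V$ lie in $[0.9\sqrt m,1.1\sqrt m]$, so that $\|X\|\le2\sigma_r(X)$. Use Lemma \ref{lem:crude}, and Proposition \ref{prop:col} with $t=m$ and a small $\kappa$ chosen below. If $\theta>c_\kappa\sqrt r$, then \eqref{eq:cs} follows from $\|H\|_F\le2\|X\|_F+\|R\|_F$.

Otherwise align $Y$. Write $K=K_1+K_2$ with $\rank K_1\le\theta^2/\kappa^2$ and $\|K_2\|\le\kappa$. Let $H'$ be $H$ with the columns outside $J$ set to zero, and put $N=K_1H'$. For $j\in J$, the $j$th column of $H'-N$ is $Ph_j+Kx_j+K_2h_j$. So \eqref{eq:good} gives
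\[
\|H'-N\|_F\le4\|R\|_F+3\theta\|X\|+5\kappa\|H'\|_F .
\]
Also $\||X+N|-|X|\|_F\le\|R\|_F+\|H'-N\|_F$. By Lemma \ref{lem:crude},
\[
\|H'\|_F\le C\big(\|R\|_F+\theta\sqrt m/\kappa+\kappa\|H'\|_F\big).
\]
Choose $\kappa\le1/(2C)$, absorb the last term, and add \eqref{eq:bad}.
\end{proof}

\subsection{Coarse Recovery of the Column Space}\label{sec:glob}

The set $\{|x|:x\in L\}$ has tangent space $\re(\bar\phi L)$ at $|x|$, where $\phi=\ph x$. If $L'$ produces nearly the same magnitudes, a volume argument shows that its tangent space at some point nearly agrees with this one, apart from a few directions. Lemma \ref{lem:extra} then identifies $L'$.

\begin{prop}\label{prop:glob}
Let $\delta\in(0,\frac1{10})$ and let $\alpha\ge C_\delta$ be an integer. There are $\epsilon_1,c'>0$ with the following property. Let $n=\alpha r$, and let $r$ and $m/n$ be large in terms of $\delta,\alpha$. Let $\sqrt n\,A$ be standard Gaussian and independent of $V$. With probability at least $1-e^{-c'r}$, every $L'$ and every $Y$ with columns in $L'$ satisfy
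\[
\|R\|_F\le\epsilon_1\sqrt{rm}\quad\Longrightarrow\quad\Theta(L,L')\le\delta\sqrt r .
\]
\end{prop}
\begin{proof}
Put $\kappa=\delta/8$, take $q$ from Lemma \ref{lem:extra}, and let $\alpha$ be large enough for Lemma \ref{lem:reg}. We choose small constants $\zeta$, $t$, $s$ in this order, each depending on $\delta$, $\alpha$ and the preceding ones. Put $\epsilon_0=\zeta s$.

For $v_0\ne0$, let $\Pi_0$ be the projection onto $\F v_0$, and put
\[
x_0=Av_0,\qquad\phi=\ph x_0,\qquad\widetilde A=A\Pi_0+\bar\phi A(I-\Pi_0).
\]
For fixed $v_0$, conditioning on $x_0$ shows that $\widetilde A$ has the same law as $A$. Call $v_0$ \emph{good} if $\sqrt r/2\le\|v_0\|\le2\sqrt r$, the matrix $\widetilde A$ is $q$-regular, and at most $\zeta r$ entries of $x_0$ have modulus at most $2t$. For small $t$, a fixed $v_0$ in this annulus is good outside an event of exponentially small probability in $r$. By Fubini's theorem and Markov's inequality, outside such an event $A$ is $q$-regular and the good vectors have measure at least $0.9$. Fix such an $A$.

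Put $f_{L'}(v)=\min_{y\in L'}\||y|-|Av|\|$. In Steps 1--3 we prove that, for every $L'$,
\begin{equation}\label{eq:pop}
\gamma\{f_{L'}\le\epsilon_0\sqrt r\}\ge1/2\quad\Longrightarrow\quad\Theta(L,L')\le\delta\sqrt r/2 .
\end{equation}

\emph{Step 1: Localization.}
Let $E$ be the set of good $v$ with $f_{L'}(v)\le\epsilon_0\sqrt r$, so that $\gamma(E)\ge0.4$. For $v\in E$, choose a minimizer $F(v)\in L'$ measurably. Then $\|F(v)\|\le3\sqrt r$. Let $\ell$ be the real dimension of $\F^r$ and let $\mathbb B$ be its unit ball. The density of $\gamma$ is at most $C^\ell/\vol(\sqrt r\,\mathbb B)$.

Partition the ball of radius $3\sqrt r$ in $L'$ into at most $(C/s)^\ell$ cells of diameter at most $s\sqrt r$. If $F(v)$ and $F(v')$ lie in one cell, then $d(v,v')\le10s\sqrt r$ by \eqref{eq:pr} and (R1). So the preimage of a cell is covered by $C/s$ balls of radius $11s\sqrt r$. Assume $2^r\ge1/s$. By the pigeonhole principle, there is a set $E_1\subset E$ of diameter at most $22s\sqrt r$, mapped into one cell, with
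\begin{equation}\label{eq:vol}
\vol(E_1)\ge C^{-\ell}\vol(s\sqrt r\,\mathbb B).
\end{equation}
The constant $C$ here is absolute. Fix $v_0\in E_1$, with $x_0,\phi,\widetilde A$ as above. Put $y_0=F(v_0)$ and $\phi'=\ph y_0$.

\emph{Step 2: Comparison of tangent spaces.}
For $v\in E_1$, the vectors $h=A(v-v_0)$ and $h'=F(v)-y_0$ have norm at most $25s\sqrt r$. Let $S$ consist of the indices $i$ for which
\[
|x_{0,i}|\le2t,\quad\text{or}\quad|y_{0,i}|\le t,\quad\text{or}\quad\max\{|h_i|,|h'_i|\}>\zeta t .
\]
For small $s$ we have $\#S\le2\zeta r$. For small $\zeta$ there are at most $2^r$ such subsets of $[n]$. So one set $S$ serves for all $v$ in a subset $E_2\subset E_1$ that still satisfies \eqref{eq:vol}, with a larger absolute $C$.

For scalars $z\ne0$ and $w$,
\[
0\le|z+w|-|z|-\re(\overline{\ph z}\,w)\le\frac{|w|^2}{2|z|}.
\]
Apply this to $(x_0,h)$ and $(y_0,h')$ outside $S$. For $v\in E_2$ we get
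\[
\big\|\big(\re(\bar\phi h)-\re(\bar\phi'h')\big)_{S^c}\big\|\le27\zeta s\sqrt r .
\]
Define the real subspace $T=\re(\bar\phi'L')+\R^S$ of $\R^n$, which has dimension at most $\ell+2\zeta r$. Define the real-linear maps $Gu=\re(\bar\phi Au)$ and $G'=(I-P_T)G$. Then $(E_2-v_0)/(s\sqrt r)$ lies in the ellipsoid
\[
\|u\|^2+\zeta^{-2}\|G'u\|^2\le35^2 .
\]
Comparing volumes gives $\prod_i(1+\sigma_i(G')^2/\zeta^2)\le C^\ell$. Hence at most $C\ell/\log(1/\zeta)$ singular values of $G'$ exceed $\sqrt\zeta$.

It follows that $\|G'u\|\le\sqrt\zeta\|u\|$ on a real subspace $Z\subset\ker\Pi_0$ of dimension at least $\ell-2-C\ell/\log(1/\zeta)$. Put $\widetilde M=\col\widetilde A+\overline{\col\widetilde A}$. For $u\in Z$ we have $Gu=\re(\widetilde Au)\in\widetilde M$, and $\|Gu\|\ge\|u\|/2$ by (R1). Thus $T_0=P_TGZ$ has the same dimension as $Z$, and its unit vectors are within $3\sqrt\zeta$ of $\widetilde M$.

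Let $W$ be the $\F$-span of the orthogonal complement of $T_0$ in $T$. Then
\[
\dim W\le2\zeta r+2+C\ell/\log(1/\zeta).
\]
For small $\zeta$ and large $r$, Lemma \ref{lem:extra} therefore applies to $\widetilde A$ and $W$. For $y\in L'$, both the real and the imaginary part of $\bar\phi'y$ lie in $T$. So $\bar\phi'y$ is within $6\sqrt\zeta\|y\|$ of $\widetilde M+W$.

\emph{Step 3: Identification of $L'$.}
Remove from $E$ the set $\mathcal B_W$ associated with $\widetilde A$, and the vectors with $\|\Pi_0v\|>\zeta\sqrt r$. For large $r$, measure at least $1/3$ remains. For a remaining $v$, we have $\|\widetilde Av-\bar\phi Av\|\le3\zeta\sqrt r$. Moreover, $\bar\phi'F(v)$ is within $18\sqrt{\zeta r}$ of some $y'\in\widetilde M+W$. Hence $\||y'|-|\widetilde Av|\|\le C\sqrt{\zeta r}$. For small $\zeta$, Lemma \ref{lem:extra}(a) and (b) give
\[
d_*\big(\bar\phi'F(v),\ \bar\phi Av\big)\le3\kappa\sqrt r .
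\]
Therefore one of the spaces $L''=\phi\bar\phi'L'$ and $L''=\phi\phi'\overline{L'}$ satisfies $\|(I-P_{L''})Av\|\le3\kappa\sqrt r$ on a set of measure at least $1/6$. This function of $v$ has variance at most $1.21$ and second moment at least $0.81\,\theta(L,L'')^2$. Thus $0.9\,\theta(L,L'')\le3\kappa\sqrt r+4$. For large $r$ this proves \eqref{eq:pop}.

\emph{Step 4: Finitely many columns.}
Put $\epsilon_1=\min\{\epsilon_0/100,\delta/2\}$ and fix an $\epsilon_1$-net of $r$-dimensional subspaces. Let $L''$ be a net point with $\Theta(L,L'')>\delta\sqrt r/2$. By \eqref{eq:pop} and concentration about the median, $\gamma\{f_{L''}\le\epsilon_0\sqrt r/2\}\le e^{-c''r}$. The probability that at least half of the $v_j$ lie in this set is at most $2^me^{-c''rm/2}$. The net has at most $(C/\epsilon_1)^{2nr}$ points. So for large $r$ and $m/n$, this occurs for no such net point, outside an event of exponentially small probability. We may also assume $\|X\|_F\le2\sqrt{rm}$.

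Now let $\|R\|_F\le\epsilon_1\sqrt{rm}$, and let $L''$ be the net point nearest to $L'$. Projecting the columns of $Y$ onto $L''$ gives $\sum_jf_{L''}(v_j)^2\le16\epsilon_1^2rm$. So at least half of the $v_j$ satisfy $f_{L''}(v_j)\le\epsilon_0\sqrt r/2$. Hence $\Theta(L,L'')\le\delta\sqrt r/2$. Since $\theta(L',L'')\le\epsilon_1\sqrt r$, the proof is complete.
\end{proof}

\subsection{Lipschitz Recovery of the Column Space}\label{sec:loc}

Bounded ranks are covered by the following lemma, proved in Appendix \ref{app:small}.

\begin{lemma}\label{lem:small}
Let $X_0$ be a Gaussian rank-$r$ matrix with $n,m\ge\binom{2r+4}4$. Almost surely, \eqref{eq:main} holds with some finite constant depending on $X_0$.
\end{lemma}

\begin{prop}\label{prop:block}
For every $r\ge1$ there are integers $n_0\le m_0\le Cr$ with the following property. Let $X_0=UV^\top$ be a Gaussian rank-$r$ matrix of size $n_0\times m_0$. With probability at least $1-\frac1{16}e^{-cr}$, the matrix $U/\sqrt{n_0}$ is $q_0$-regular, and
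\begin{equation}\label{eq:block}
\Theta(\col U,L')\le C\,\frac{\||Y|-|X_0|\|_F}{\sqrt{n_0m_0}}
\end{equation}
for every $L'$ and every $Y$ with columns in $L'$.
\end{prop}
\begin{proof}
For any fixed $r$, the statement with failure probability $1/32$ and constants depending on $r$ follows from Lemmas \ref{lem:reg} and \ref{lem:small} and from \eqref{eq:sub}. So it suffices to treat $r$ larger than an absolute constant. Write $n=n_0$ and $m=m_0$, and rescale to $X=AV^\top$ with $A=U/\sqrt n$.

We fix the constants in the following order. Let $\kappa$ be a small absolute constant, determined at the end. Take $c_\kappa<1/10$ and $C_\kappa$ from Proposition \ref{prop:col}, and put $\delta=c_\kappa$. Choose an integer $\alpha$ large enough for Lemma \ref{lem:twist}, for Proposition \ref{prop:glob}, and for Lemma \ref{lem:reg} with $q=\max\{q_0,q_\kappa\}$. Put $n=\alpha r$ and $m=\beta n$. Take the integer $\beta$, and then $r$, large enough for these results and for
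\[
C_\kappa\sqrt{n+m/r}\le\kappa\sqrt m .
\]
Partition the columns of $X$ into $\beta$ square blocks. The transpose of a block $X_{:J_0}$ is $(V_{J_0:}/\sqrt n)U^\top$, so Proposition \ref{prop:ext} applies to it. Outside an event of exponentially small probability in $r$, all of the following hold:
\begin{itemize}
\item the conclusions of Proposition \ref{prop:col} with $t=n$, of Proposition \ref{prop:glob}, and of Lemma \ref{lem:twist} if $\F=\CC$;
\item $A$ is $q$-regular, and $X$ and the transposes of all the blocks are column-stable;
\item the nonzero singular values of $X/\sqrt m$ and of each $X_{:J_0}/\sqrt n$ lie in $[\frac12,2]$.
\end{itemize}

Put $\epsilon=\|R\|_F/\sqrt m$. We must show that $\Theta(L,L')\lesssim\epsilon$. This is trivial if $\epsilon>\epsilon_1\sqrt r$. Otherwise, apply row phases and possibly conjugation to $Y$ and $L'$ so that $\theta=\theta(L,L')=\Theta(L,L')$. Proposition \ref{prop:glob} gives $\theta\le c_\kappa\sqrt r$.

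Align $Y$. By column stability, $\|H\|_F\le C(\epsilon+\theta)\sqrt m$. Lemma \ref{lem:twist} with $B=KA$ gives
\[
\sum_j\|P(\phi_j^2\overline{Kx_j})\|^2\le2\kappa^2\theta^2m .
\]
For $\F=\R$ this sum is zero. Now \eqref{eq:bad} and \eqref{eq:good} yield
\[
\|PH\|_F\le(C'_\kappa\epsilon+C\kappa\theta)\sqrt m .
\]
Here and below, $C$ does not depend on $\kappa$, $\alpha$ or $\beta$. By averaging, some block $J_0$ satisfies
\[
\|PH_{:J_0}\|_F+\|R_{:J_0}\|_F\le(C'_\kappa\epsilon+C\kappa\theta)\sqrt n .
\]
Take an $r$-dimensional space containing the rows of $Y_{:J_0}$. It also contains the rows of $PY_{:J_0}=X_{:J_0}+PH_{:J_0}$. By \eqref{eq:sub}, its distance from the row space of $X_{:J_0}$ is at most $2\|PH_{:J_0}\|_F/\sqrt n$. Column stability of $X_{:J_0}^\top$ now gives a phase matrix $D$ with
\[
\|DY_{:J_0}-X_{:J_0}\|_F\le(C'_\kappa\epsilon+C\kappa\theta)\sqrt n .
\]
By the minimality of $\theta$ and by \eqref{eq:sub},
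\[
\theta\le\theta(L,DL')\le C'_\kappa\epsilon+C\kappa\theta .
\]
Choosing $\kappa\le1/(2C)$ proves \eqref{eq:block}.
\end{proof}

\subsection{Proofs for the Recovery Models}
Below we write $X=X_0=UV^\top$ and $R=|Y|-|X|$. We work on the event that the singular values of $U/\sqrt n$ and $V/\sqrt m$ lie in $[0.9,1.1]$.

\subsection*{A. Proof of Theorem \ref{thm:main}}
\begin{proof}
The first inequality in \eqref{eq:main} is the triangle inequality. For the second, assume $n\ge m$, transposing if necessary. Consider pairs $I\subset[n]$, $J\subset[m]$ of sizes $n_0$, $m_0$. Call a pair good if $(U_{I:},V_{J:})$ has the properties in Proposition \ref{prop:block}. Let $Z$ be the fraction of pairs that are not good.

Put $l=\lfloor m/m_0\rfloor$ and $p_0=\frac1{16}e^{-cr}$. As in Hoeffding \cite{Ho}, write $Z$ as an average, over permutations of the rows and columns, of means of $l$ independent indicators. These belong to $l$ disjoint diagonal blocks. Jensen's inequality gives $\E\,p_0^{-lZ}\le2^l$. Hence
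\[
\mathbb P(Z\ge1/4)\le(2p_0^{1/4})^l\le e^{-cm}.
\]
For each $I$, the probability that $U_{I:}/\sqrt{n_0}$ is $q_0$-regular while $X_{I:}$ is not column-stable is at most $Ce^{-cm}$, by Proposition \ref{prop:ext}. By Markov's inequality, this happens for at most a quarter of the sets $I$, outside an event of probability $Ce^{-cm}$. Since $n\ge m$, Lemma \ref{lem:reg} and Proposition \ref{prop:ext} also show that $X^\top$ is column-stable outside such an event. We work on the intersection of these events.

Let $\rank Y\le r$ and put $\epsilon=\|R\|_F/\sqrt{nm}$. Each of the inequalities
\[
\|R_{IJ}\|_F^2\le8\epsilon^2n_0m_0,\qquad\|R_{I:}\|_F^2\le8\epsilon^2n_0m
\]
fails for at most one eighth of the pairs. So both hold for some good pair for which $X_{I:}$ is column-stable.

Let $L'$ be an $r$-dimensional space containing $\col Y_{I:}$. By \eqref{eq:block}, after applying row phases and possibly conjugation to $Y$, we have $\theta(\col U_{I:},L')\lesssim\epsilon$. Column stability of $X_{I:}$ gives a phase matrix $D_2$ with
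\[
\|Y_{I:}D_2-X_{I:}\|_F\lesssim\epsilon\sqrt{n_0m}.
\]
Let $L''\subset\F^m$ be an $r$-dimensional space containing all the rows of $YD_2$. By \eqref{eq:sub}, applied to $X_{I:}^\top$, we have $\theta(\col V,L'')\lesssim\epsilon$. Column stability of $X^\top$ gives a phase matrix $D_1$ with $\|D_1YD_2-X\|_F\lesssim\epsilon\sqrt{nm}$. This is \eqref{eq:main}.

Finally, $X_0$ is feasible for the least squares model. So $\||\hat X|-|X_0|\|_F\le2\|\eta\|_F$, and \eqref{eq:main} applies.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:cross}}
\begin{proof}
Put $I=J=[b]$. With probability at least $1-e^{-cb}$, the block $X_{IJ}$ satisfies \eqref{eq:main}, the matrices $X_{I:}$ and $X_{:J}^\top$ are column-stable, and the singular values of $U_{I:}$ and $V_{J:}$ lie in $[0.9\sqrt b,1.1\sqrt b]$.

Let $\rank Y\le r$ and put $\epsilon=\|R\|_\times$. Apply phases to the rows in $I$ and the columns in $J$, and possibly conjugate $Y$, so that $\|Y_{IJ}-X_{IJ}\|_F\lesssim\epsilon b$. By \eqref{eq:sub} and column stability, we can then choose the phases of the remaining columns and rows so that
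\[
\|Y_{I:}-X_{I:}\|_F\lesssim\epsilon\sqrt{bm},\qquad\|Y_{:J}-X_{:J}\|_F\lesssim\epsilon\sqrt{nb}.
\]
Let $F=[U_{I:}^+,\,0]$ and $G=[V_{J:}^+,\,0]^\top$, where ${}^+$ denotes the pseudoinverse. Then $FU=V^\top G=I_r$ and $\|F\|,\|G\|\le2/\sqrt b$. Therefore the matrices
\[
\begin{pmatrix}FYG&FY/\sqrt m\\ YG/\sqrt n&Y/\sqrt{nm}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}I_r&V^\top/\sqrt m\\ U/\sqrt n&Y/\sqrt{nm}\end{pmatrix}
\]
differ by $O(\epsilon)$ in the Frobenius norm. The first has rank at most $r$. Block elimination, with factors of bounded norm, turns the second into $\diag(I_r,\Delta)$, where $\Delta=(Y-X)/\sqrt{nm}$. The $(r+i)$th singular value of this matrix is at least $\min\{1,\sigma_i(\Delta)\}$. By the Eckart--Young theorem,
\[
\sum_i\min\{1,\sigma_i(\Delta)\}^2\lesssim\epsilon^2 .
\]
Taking $\epsilon=0$ proves (i). In (ii), $X_0$ is feasible. So for $Y=\hat X$ we have $\epsilon\le2\|\eta\|_\times$ and $\|\Delta\|\le4$, which gives $\|\Delta\|_F\lesssim\|\eta\|_\times$.
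\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:random}}
\begin{proof}
Condition on $\mu$ and on an $X_0$ satisfying \eqref{eq:main}. The feasible set contains a $\mu/\sqrt p$-net for the Frobenius norm, and hence for $\|\cdot\|_\infty$, of size at most $e^w$, where $w=C(n+m)r\log(nmp)$. For a net point $Y$, the sampled values of $R_{ij}^2$ are independent and lie in $[0,\mu^2]$. By Bernstein's inequality, with probability at least $1-e^{-2w}$,
\[
\frac{\|R\|_F^2}{nm}\le\frac2p\|\mathcal A(R)\|^2+C\,\frac{\mu^2w}p .
\]
With probability at least $1-e^{-w}$, this holds for all net points. It then holds for all feasible $Y$, with larger constants. For $Y=\hat X$ we have $\|\mathcal A(R)\|\le2\|\eta\|$. Now apply \eqref{eq:main}.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:twist}}\label{app:twist}
We first bound a sum of tensor products without a multiplicative logarithm. The moment comparison follows ideas of Haagerup and Thorbj{\o}rnsen \cite{HT} and of Buchholz \cite{Bu}.

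\begin{lemma}\label{lem:tensor}
Let $T_1,\dots,T_m\in\CC^{n\times n}$ be positive semidefinite contractions, and let $g_1,\dots,g_m\in\CC^r$ be independent and standard Gaussian. Then
\[
\E\Big\|\sum_jT_j\otimes g_jg_j^*\Big\|\lesssim r+\Big\|\sum_jT_j\Big\|+\log n .
\]
\end{lemma}
\begin{proof}
Let $b\ge1$ be the least integer with $b\ge\|\sum_jT_j\|$. Write $\#\pi$ for the number of cycles of $\pi\in S_l$, and let $\pi_0=(1\,2\cdots l)$. By Wick's formula,
\[
\E\tr\Big(\sum_jT_j\otimes g_jg_j^*\Big)^l=\sum_{\pi\in S_l}r^{\#(\pi^{-1}\pi_0)}\ \tr\sum_{j\circ\pi=j}T_{j_1}\cdots T_{j_l}.
\]
The inner sum has norm at most $b^{\#\pi}$. To see this, write it as a product of $l$ operators, with an auxiliary factor $\CC^m$ for each cycle of length at least two. The first position of such a cycle uses $\sum_jT_j\otimes e_j^*$, and the last uses $\sum_jT_j\otimes e_j$. Both have norm at most $\sqrt b$. An intermediate position uses $\sum_jT_j\otimes e_je_j^*$, of norm at most $1$. A fixed point uses $\sum_jT_j$.

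Hence the moment is at most $n\,\E\tr(\Gamma\Gamma^*)^l$, where $\Gamma\in\CC^{r\times b}$ is standard Gaussian. Take $l=\lceil\log(2nr)\rceil$ and use $(\E\|\Gamma\|^{2l})^{1/l}\lesssim r+b+l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twist}]
It suffices to prove $\Lambda\le C\kappa$ for small $\kappa$. Take $\epsilon$ and $q$ from Lemma \ref{lem:props}.

\emph{Step 1: Correlations between rows.}
Put $\nu_i=\|a_i\|$ and $c_{ik}=(AA^*)_{ik}/(\nu_i\nu_k)$. Let $G$ have zero diagonal and off-diagonal entries $|c_{ik}|^2-1/r$. As $r\to\infty$ with $\alpha$ fixed, with probability tending to one, $A$ is $q$-regular and
\begin{equation}\label{eq:rows}
\max_i\nu_i^2\le2/\alpha,\qquad\max_{i\ne k}|c_{ik}|\le r^{-0.4},\qquad\|G\|\le1 .
\end{equation}
Only the last bound needs comment. For $i\ne k$ we have $G_{ik}=\tr(Z_iZ_k)$, where $Z_i=a_ia_i^*/\nu_i^2-I/r$. The $Z_i$ are independent and centered. Their covariance is $1/(r(r+1))$ times the identity on the traceless Hermitian matrices. In $\E\tr G^4$, a term with four distinct indices is therefore at most $r^{-6}$. Each of the $O(n^3)$ other terms is at most $\E G_{12}^4\lesssim r^{-4}$. So $\E\tr G^4\to0$. Fix a $q$-regular $A$ satisfying \eqref{eq:rows}.

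Let $\xi:\CC\to\CC$ satisfy $|\xi|\le1$ and $\xi(\omega z)=\omega^e\xi(z)$ for $|\omega|=1$ and $z\neq0$, where $e\in\{1,2\}$. Put
\[
\xi_j=\big(\xi(a_i^\top v_j/\nu_i)\big)_{i\le n},\qquad S_\xi=\frac1m\sum_j\diag(\bar\xi_j)\,AA^*\diag(\xi_j).
\]
The Hermite components of $\xi$ of degree at most one sum to $\mu_\xi z$, where $|\mu_\xi|\le1$, and $\mu_\xi=0$ if $e=2$. By Mehler's formula, for $i\ne k$,
\[
(\E S_\xi)_{ik}=\nu_i\nu_k\big(|\mu_\xi|^2|c_{ik}|^2+O(|c_{ik}|^3)\big).
\]
Also $\E\|S_\xi-\E S_\xi\|_F^2\le\|AA^*\|_F^2/m\le2/\alpha$. Using \eqref{eq:rows} and $nr^{-1.2}\to0$, we obtain for large $r$
\begin{equation}\label{eq:S}
\E\big\|S_\xi-|\mu_\xi|^2\nu\nu^\top/r\big\|\lesssim\alpha^{-1/2}.
\end{equation}

\emph{Step 2: Decoupling.}
We use a Gaussian rotation, as in the method of Maurey and Pisier \cite{Pi}. Let $s>0$ be small and $t=\sqrt{1-s^2}$. With new independent standard Gaussian vectors $g_j$, put
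\[
v_j'=tv_j+sg_j,\qquad v_j''=sv_j-tg_j,\qquad\phi_j'=\ph(Av_j'),\qquad\psi_j=\E_g\,\phi_j'^2 .
\]
The vectors $v_j'$, $v_j''$ are all independent and standard Gaussian.

Let $B$ satisfy $A^*B=0$ and $\|B\|_F\le1$, and put $\lambda_i=(BA^*)_{ii}/\nu_i$. Then $\|\lambda\|\le1$ and $\nu^\top\lambda=\tr(BA^*)=0$. Conditioning $(Bg_j)_i$ on $a_i^\top g_j$ gives
\begin{equation}\label{eq:dec}
s\,\psi_j\overline{Bv_j}=\E_g\big[\phi_j'^2\,\overline{Bv_j''}\big]+t\,\xi_j\bar\lambda,
\qquad\text{where }\xi(z)=\E_w\big[\ph(tz+sw)^2\,\bar w\big]
\end{equation}
and $w$ is a standard Gaussian scalar. This $\xi$ is admissible in Step 1 with $e=1$.

For the last term of \eqref{eq:dec}, the relation $\nu^\top\lambda=0$ gives
\[
\frac1m\sum_j\|A^*(\xi_j\bar\lambda)\|^2\le\big\|S_\xi-|\mu_\xi|^2\nu\nu^\top/r\big\| .
\]
For the other term, condition on the $v_j'$ and apply Lemma \ref{lem:tensor} to $T_j=\frac12\diag(\bar\phi_j'^2)AA^*\diag(\phi_j'^2)$. With \eqref{eq:S} for the function $\ph^2$, this gives
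\[
\E\sup_B\frac1m\sum_j\big\|A^*(\phi_j'^2\,\overline{Bv_j''})\big\|^2\lesssim\frac{r+\log n}m+\alpha^{-1/2}\lesssim\alpha^{-1/2}.
\]
Let $\Lambda_\psi$ be defined like $\Lambda$, with $\psi_j$ in place of $\phi_j^2$. By \eqref{eq:S}, \eqref{eq:dec}, (R1) and Jensen's inequality, $\E\Lambda_\psi^2\lesssim s^{-2}\alpha^{-1/2}$.

Let $\mathcal E$ be the event that $\|V\|\le1.1\sqrt m$ and $\sqrt r/2\le\|v_j\|\le2\sqrt r$ for all $j$. Its complement has exponentially small probability in $r$. On $\mathcal E$ we have $\E_g\|A(v_j'-v_j)\|\lesssim s\|Av_j\|$. So (R2) and Markov's inequality give
\[
\|P\diag(\psi_j-\phi_j^2)\|\le2\kappa+Cs/\epsilon\le3\kappa
\]
when $s$ is small in terms of $\kappa$. Hence $\Lambda\le\Lambda_\psi+4\kappa$ on $\mathcal E$. For large $\alpha$ and then large $r$, we conclude that $\mathbb P(\Lambda\le5\kappa)\ge1/2$, where the probability is over both $A$ and $V$.

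\emph{Step 3: Exponential probability.}
Let $\zeta>0$ be small in terms of $\kappa$ and $\epsilon$. With probability at least $1-2e^{-\zeta^2r/4}$, the pair $(\sqrt n\,A,V)$ is within Frobenius distance $\zeta\sqrt r$ of a pair $(\sqrt n\,A^\circ,V^\circ)$ whose value $\Lambda^\circ$ is at most $5\kappa$. Assume also that $A$ is $q$-regular and that $\mathcal E$ holds. Then
\[
\|P-P^\circ\|\lesssim\zeta,\qquad\|V-V^\circ\|\le\zeta\sqrt m,\qquad\|A^\circ v_j^\circ-Av_j\|\lesssim\zeta\|Av_j\| .
\]
By (R2), $\|P\diag(\phi_j^2-(\phi_j^\circ)^2)\|\le2\kappa$ for all $j$. Therefore $\Lambda\le\Lambda^\circ+C(\kappa+\zeta)\le C\kappa$.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}\label{app:small}
Let $\mathbb H$ be the real space of self-adjoint $r\times r$ matrices over $\F$. We use a classical fact \cite{Sc}: every linear map of $\mathbb H$ that takes the positive semidefinite cone onto itself has the form $Z\mapsto BZB^*$ or $Z\mapsto B\overline ZB^*$, with $B$ invertible.

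\begin{proof}
Write $X=X_0$ and $X_{ij}=w_j^*u_i$, where $w_j=\bar v_j$. Almost surely, no entry of $X$ vanishes, and no nonzero real polynomial of degree at most four vanishes at all the $u_i$, or at all the $w_j$. In particular, each of the families $u_iu_i^*$ and $w_jw_j^*$ spans $\mathbb H$.

\emph{Uniqueness.}
Let $Y_{ij}=w_j'^*u_i'$ with $u_i',w_j'\in\F^r$, and suppose $|Y|=|X|$. The matrix with entries $|X_{ij}|^2=\tr(u_iu_i^*w_jw_j^*)$ has rank $\dim\mathbb H$. Comparing its two factorizations gives an invertible linear map $\mathcal L$ of $\mathbb H$ with $u_i'u_i'^*=\mathcal L(u_iu_i^*)$.

The $2\times2$ minors of $\mathcal L(uu^*)$ vanish at every $u_i$, so they vanish identically. By connectedness of projective space, $\mathcal L(uu^*)$ is positive semidefinite of rank one for all $u\ne0$. The induced map of projective space is continuous and injective. It is therefore onto, by invariance of domain. So $\mathcal L$ maps the cone onto itself.

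After conjugating $Y$ if necessary, we have $u_i'=\omega_iBu_i$ with $|\omega_i|=1$. Since the $u_iu_i^*$ span $\mathbb H$, it follows that $B^*w_j'=\omega_j'w_j$ with $|\omega_j'|=1$. Thus $\dist(Y,X)=0$.

\emph{Infinitesimal uniqueness.}
Let $H_{ij}=w_j^*\dot u_i+\dot w_j^*u_i$ satisfy $\re(\overline{X_{ij}}H_{ij})=0$ for all $i,j$. We claim that $H$ is tangent to the orbit of $X$ under row and column phases. For $\F=\R$ we have $H=0$.

For $\F=\CC$, differentiating the factorization of $|X_{ij}|^2$ gives a linear map $\mathcal K$ of $\mathbb H$ with $\dot u_iu_i^*+u_i\dot u_i^*=\mathcal K(u_iu_i^*)$. The derivatives of the $2\times2$ minors at $uu^*$ in the direction $\mathcal K(uu^*)$ are polynomials of degree four in $u$. They vanish at every $u_i$, hence identically. So the vector field $\mathcal K$ is tangent to $\{uu^*:u\ne0\}$, and each $e^{t\mathcal K}$ maps the cone onto itself. Therefore $\mathcal K(Z)=BZ+ZB^*$ for some $B$.

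It follows that $\dot u_i=Bu_i+\mathrm is_iu_i$ with $s_i\in\R$. The spanning property then gives $\dot w_j+B^*w_j=-\mathrm it_jw_j$ with $t_j\in\R$. So $H_{ij}=\mathrm i(s_i+t_j)X_{ij}$, as claimed.

\emph{Compactness.}
Suppose that $\rank Y_k\le r$ and $\||Y_k|-|X|\|_F/\dist(Y_k,X)\to0$. Since $\dist(Y_k,X)\le2\|X\|_F+\||Y_k|-|X|\|_F$, we have $|Y_k|\to|X|$. Choose representatives with $\|Y_k-X\|_F=\dist(Y_k,X)$. By uniqueness, $Y_k\to X$.

Let $H$ be a limit point of $(Y_k-X)/\|Y_k-X\|_F$. It is a unit tangent vector to the manifold of rank-$r$ matrices, and $\re(\overline{X_{ij}}H_{ij})=0$ for all $i,j$. It is also orthogonal to the orbit of $X$, because $X$ is a nearest point of that orbit to $Y_k$. This contradicts infinitesimal uniqueness.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BKN} P. J. Bickel, G. Kur and B. Nadler, Projection pursuit in high dimensions, \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).
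\bibitem{Bu} A. Buchholz, Operator Khintchine inequality in non-commutative probability, \emph{Math. Ann.} 319 (2001).
\bibitem{CP} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{CR} E. J. Cand\`es and B. Recht, Exact matrix completion via convex optimization, \emph{Found. Comput. Math.} 9 (2009).
\bibitem{CW} J. Cuesta and M. M. Wolf, Are almost-symmetries almost linear?, \emph{J. Math. Phys.} 60 (2019).
\bibitem{GX} H. Ge and Z. Xu, On the performance of amplitude-based models for low-rank matrix recovery, arXiv:2509.24699.
\bibitem{GSSV} N. Gillis, S. Saha, S. Sicilia and A. Vandaele, On the complexity of low-rank matrix signing and entrywise power matrix factorization, arXiv:2607.04875.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, A theory of pseudoskeleton approximations, \emph{Linear Algebra Appl.} 261 (1997).
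\bibitem{GG} A. P. Goucha and J. Gouveia, The phaseless rank of a matrix, arXiv:1909.02417.
\bibitem{GGDD} S. Gupta, R. Gribonval, L. Daudet and I. Dokmani\'c, Don't take it lightly: Phasing optical random projections with unknown operators, arXiv:1907.01703.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Random matrices and K-theory for exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999).
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{HX} M. Huang and Z. Xu, The estimation performance of nonlinear least squares for phase retrieval, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{LBER} K. Lee, S. Bahmani, Y. C. Eldar and J. Romberg, Phase retrieval of low-rank matrices by anchored regression, arXiv:1910.11477.
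\bibitem{NPVA} M. Navascu\'es, K. F. P\'al, T. V\'ertesi and M. Ara\'ujo, Self-testing in prepare-and-measure scenarios and a robust version of Wigner's theorem, arXiv:2306.00730.
\bibitem{Pi} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Sc} H. Schneider, Positive operators and an inertia theorem, \emph{Numer. Math.} 7 (1965).
\bibitem{St} C. Stark, Global completability with applications to self-consistent quantum tomography, arXiv:1209.6499.
\bibitem{VNE} N. Vaswani, S. Nayer and Y. C. Eldar, Low rank phase retrieval, arXiv:1608.04141.
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{VX} V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 40 (2016).
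\bibitem{XXX} Y. Xia, Z. Xu and Z. Xu, Stability in phase retrieval: Characterizing condition numbers and the optimal vector set, arXiv:2404.07515.
\end{thebibliography}

\end{document}
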